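# Point Decisions for Interval-Identified Parameters: Beyond the Mid-Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper finds the local asymptotic minimax regret for a point decision on an interval-identified parameter and constructs a decision that attains it. The loss is any power loss with exponent $\alpha\in[1,2]$, symmetric or not. Song (2014) states that the mid-point of efficient bound estimators is optimal under symmetric loss. We show that this holds if and only if $\alpha=2$ or the two estimators have equal asymptotic variances. In the other cases the optimal decision is nonlinear. For symmetric losses we also determine the minimax regret up to absolute constants. Under absolute loss, the maximal regret of the mid-point can exceed it by an arbitrarily large factor.

*Key words and Phrases:* Partial Identification, Minimax Regret, Asymmetric Loss, Limit Experiments, Nonlinear Shrinkage.

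*JEL Classifications:* C13, C14, C44.

## 1 Introduction

A price, a subsidy or a forecast has to be a single number, even when the data only place the relevant parameter $\theta_0$ in an interval $[\theta_L,\theta_U]$. The obvious choice is the mid-point of the estimated bounds. But if the interval is very short, both bound estimators estimate nearly the same quantity, and the more precise one deserves more weight. The data carry some information about whether the interval is short. The question is whether a decision-maker who guards against the worst case can use that information.

Song (2014) poses this question as a local asymptotic minimax regret problem with loss $|d-\theta_0|^\alpha$, $\alpha\in[1,2]$. His Theorem 1 gives a lower bound on the maximal regret of any decision, and his Theorem 2 says that the mid-point attains it. (We refer throughout to the version dated January 31, 2013.)

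This paper solves the problem for all power losses with these exponents, including asymmetric ones such as the check loss. Theorems 1 and 2 identify the minimax regret as the value of a convex problem in one function of one variable, and give a feasible decision that attains it. Theorem 3 lists all cases in which an affine decision is optimal. In particular, Song's lower bound is correct when $\alpha=2$ or the variances are equal, and false otherwise. Theorem 4 sharpens the quadratic case by finding exactly when the mid-point is the only optimal decision. Theorem 5 gives the order of the minimax regret under symmetric loss, uniformly in the exponent and the covariance matrix.

Most later asymptotic work on decisions under partial identification concerns discrete choices. See Kido (2023), Christensen, Moon and Schorfheide (2026), and Montiel Olea, Qiu and Stoye (2026), who also describe a minimax extension of the second paper due to Xu. Semenova (2026) studies point reports under squared loss for a family of nested intervals, with a population regret criterion.

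The decisions found here are closer to those of Bickel (1983) and Armstrong, Kline and Sun (2025), who use nonlinear shrinkage under quadratic loss to exploit a restriction that may fail. The reduction by invariance to a function of one statistic appears in the latter paper. Derumigny and Schmidt-Hieber (2023) study a trade-off between bias and mean absolute deviation related to the one behind Theorem 5.

Several proof ideas are borrowed. Theorem 1 uses Hunt–Stein averaging, and Theorem 4 uses the information inequality method of Hodges and Lehmann (1951). The complex analysis in Theorems 4 and 5 is modeled on the uncertainty principle of Hardy (1933). The construction for Theorem 5 is guided by the logarithmic rate of polynomial approximation with weight $e^{-|x|}$. See Freud, Giroux and Rahman (1978) and, for an approach through complex analysis, Bizeul and Klartag (2025).

## 2 Bounds, Loss, and Regret

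We use the framework of Song (2014). The observations have distribution $P_{n,h}$, where $h$ belongs to a linear subspace $H$ of a separable Hilbert space. The identified bounds are $\theta_{B,n}(h)=(\theta_{U,n}(h),\theta_{L,n}(h))^\top$, and $\Delta_n(h)=\theta_{U,n}(h)-\theta_{L,n}(h)$. The experiments are locally asymptotically normal and the bounds are regular (Assumptions A1 and A2 in Appendix A).

The loss from a decision $d$ is $L(d-\theta_0)$, where
$$L(x)=(x_+/p)^\alpha+(x_-/q)^\alpha,\qquad p,q>0,\quad p+q=2,\quad \alpha\in[1,2],$$
and $x_\pm=\max\{\pm x,0\}$. Every loss $ax_+^\alpha+bx_-^\alpha$ with $a,b>0$ is a multiple of one of these. The symmetric case is $p=q=1$. Put
$$m_n(h)=\frac{p\,\theta_{U,n}(h)+q\,\theta_{L,n}(h)}2,\qquad r_n(h)=\frac{\sqrt n\,\Delta_n(h)}2 .$$

Suppose that $\Delta_n(h)\ge0$. The identifiable maximal risk of a decision $\hat d$ is the supremum of $n^{\alpha/2}\mathbf E_hL(\hat d-\theta)$ over the identified interval. By convexity it is reached at an endpoint. By Jensen's inequality it is at least $r_n(h)^\alpha$, with equality for the infeasible decision $m_n(h)$. The regret is therefore
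$$\mathcal R_{n,h}(\hat d)=\max_{c\in\{p,-q\}}\mathbf E_hL\big(\sqrt n(\hat d-m_n(h))+c\,r_n(h)\big)-r_n(h)^\alpha .$$

We keep Song's asymptotics of near identification.

**Assumption 1:** $r_n(0)$ converges to some $r_0\in[0,\infty)$.

## 3 Local Asymptotic Minimax Regret Decisions

### 3.1 Overview and Examples

Let $Z=(Z_U,Z_L)^\top\sim N(0,\Sigma)$, where $\Sigma$ is the efficiency bound for the two endpoints. Its entries are $\sigma_U^2$, $\sigma_L^2$ and $\sigma_{L,U}$, and it may be singular. Define
$$Z_1=(pZ_U+qZ_L)/2,\qquad Z_2=(Z_U-Z_L)/2,\qquad \kappa^2=\mathrm{Var}(Z_2).$$
Like Song, we assume throughout that $\kappa>0$. We can then write
$$Z_2=\kappa\xi,\qquad Z_1=\kappa(\beta\xi+\sigma W),\qquad s^2\equiv\beta^2+\sigma^2,$$
where $\sigma\ge0$ and $\xi,W$ are independent with the standard normal density $\phi$. Under symmetric loss,
$$\beta=\frac{\sigma_U^2-\sigma_L^2}{\sigma_U^2-2\sigma_{L,U}+\sigma_L^2}.$$

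Let $\tilde\theta_B=(\tilde\theta_U,\tilde\theta_L)^\top$ be efficient, and put $\tilde m=(p\tilde\theta_U+q\tilde\theta_L)/2$ and $\tilde r=\sqrt n(\tilde\theta_U-\tilde\theta_L)/2$. Consider the decisions
$$\tilde d(g)=\tilde m-n^{-1/2}g(\tilde r).$$
Under symmetric loss, $g=0$ gives the mid-point. In the limit, the regret at endpoint $c\in\{p,-q\}$ and half-length $r$ is
$$R_c(g,r)=\mathbf EL\big(Z_1-g(r+Z_2)+cr\big)-r^\alpha ,$$
which is convex in $g$. Define
$$M(g,\Sigma)=\sup_{r\ge0}\max_{c}R_c(g,r),\qquad V(\Sigma)=\inf_gM(g,\Sigma),\tag{1}$$
where the infimum is over Borel functions. We often suppress $\Sigma$. The lower bound stated in Song's Theorem 1 is
$$V_{1/2}\equiv\mathbf E\left|\frac{Z_U+Z_L}2\right|^\alpha=\mu_\alpha(\kappa s)^\alpha,\qquad \mu_\alpha\equiv\mathbf E|\xi|^\alpha .$$

Under symmetric loss with $\alpha<2$, the regret of the mid-point equals $V_{1/2}$ at $r=0$ and is smaller everywhere else. When $\beta\neq0$, this slack can be traded for a gain at $r=0$. Two examples with $L(x)=|x|$ show how.

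**Example 1 (A Known Lower Bound):** Suppose that $\theta_L=0$ and that the data are i.i.d. $N(\theta_U,4)$, with $\theta_{U,n}(h)=2h/\sqrt n$. All conditions of Song's Theorem 1 hold, and $V_{1/2}=2\phi(0)$. After scaling by $\sqrt n$, the identified interval is $[0,2r]$ and the mid-point is $Y\sim N(r,1)$. The decision $Y_+$ satisfies
$$\mathbf EY_+-r=\mathbf E(\xi-r)_+,\qquad \mathbf E|Y_+-2r|-r=r-\mathbf EY_++2\mathbf E(Y-2r)_+=\mathbf E(\xi-r)_+ .$$
Its maximal regret is $\phi(0)=V_{1/2}/2$ at every sample size.

**Example 2 (Reweighting Crossed Bounds):** Let $g_R(y)=\beta\min\{y,0\}$. This decision is the mid-point when the estimated bounds are ordered, and their minimum variance combination when they cross. Take $\kappa=1$ and $0<\beta\le1$. The error in the limit is $S=\sigma W+\beta\max\{\xi,-r\}\ge Z_1$.

Since $|x+r|-|x-r|$ is odd and nondecreasing in $x$, we have $\mathbf E|S+r|\ge\mathbf E|S-r|$. The regret is therefore $\mathbf ES+2\mathbf E(S+r)_-$, and both terms are nonincreasing in $r$. Hence
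$$M(g_R)=\mathbf E|\sigma W+\beta\xi_+|=\tfrac12(1+\sigma/s)\,V_{1/2}<V_{1/2}.$$
Thus the gain does not depend on $\Sigma$ being singular.

### 3.2 The Minimax Regret Bound and Its Attainment

Let $H_+=\{h\in H:\lim_nr_n(h)>0\}$.

**Theorem 1:** *Suppose that Assumptions 1, A1 and A2 hold. Then every sequence of decisions $\hat d_n$ satisfies*
$$\sup_{I\subset H_+,\ I\text{ finite}}\ \liminf_{n\to\infty}\ \max_{h\in I}\mathcal R_{n,h}(\hat d_n)\ge V(\Sigma).$$
*The infimum in (1) is attained. The minimizer is unique almost everywhere if $1<\alpha<2$, or if $\alpha=1$ and $\Sigma$ is nonsingular.*

For the upper bound, let $H_n\subset\{h:\Delta_n(h)\ge0\}$ be sets that eventually contain each point of $H_+$. Theorem 1 then bounds the maximal regret over $H_n$ from below. The largest choice of $H_n$ gives Song's criterion, since he assigns zero risk to empty intervals. Let $\hat\Sigma$ be a positive semidefinite estimator of $\Sigma$.

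**Assumption 2:** Along every sequence $h_n\in H_n$, the following hold under $P_{n,h_n}$.

(i) $\hat\Sigma\to_P\Sigma$. The vector $\sqrt n(\tilde\theta_B-\theta_{B,n}(h_n))$ converges weakly to $Z$, and the $\alpha$-th power of its norm is uniformly integrable.

(ii) $r_n(h_n)^{\alpha-1}\,\mathbf E_{h_n}\sqrt n(\tilde m-m_n(h_n))\to0$.

Moment conditions enter because, unlike Song, we do not truncate the loss. Part (ii) holds for unbiased estimators, and follows from (i) if $\alpha=1$. In a normal location model, sample moments satisfy Assumption 2 with the largest $H_n$.

Let $\mathcal G$ be the space of continuous $g$ for which $(1+|y|)g(y)$ has finite limits at $\pm\infty$, with norm $\|g\|=\sup_y(1+|y|)|g(y)|$. It is separable, so we can fix a dense sequence $g_1,g_2,\dots$ in it. Define
$$\tilde d_J=\tilde d\Big(\sum_{j=1}^J\pi_j(\hat\Sigma)g_j\Big),\qquad \pi_j(\Sigma)=\frac{e^{-JM(g_j,\Sigma)}}{\sum_{i=1}^Je^{-JM(g_i,\Sigma)}} .$$

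**Theorem 2:** *Suppose that Assumption 2 holds. Then*
$$\limsup_{J\to\infty}\ \limsup_{n\to\infty}\ \sup_{h\in H_n}\mathcal R_{n,h}(\tilde d_J)\le V(\Sigma).$$
*Hence $\tilde d_{J_n}$ attains the bound of Theorem 1 if $J_n\to\infty$ slowly enough.*

### 3.3 Optimality of Affine Decisions

Affine functions $g$ correspond to the decisions $\tau\tilde\theta_U+(1-\tau)\tilde\theta_L+b/\sqrt n$. When $s=0$, the choice $g=0$ has no regret, so we exclude that case.

**Theorem 3:** *Suppose that $s>0$. An affine $g$ attains $V$ if and only if one of the following holds.*

(a) *$p=q$ and $\alpha=2$.*

(b) *$\beta=0$, and either $p=q$ or $\alpha=1$.*

*In these cases $V=\min_\gamma\mathbf EL(Z_1-\gamma)$. In particular, under symmetric loss, $V=V_{1/2}$ if $\alpha=2$ or $\sigma_U=\sigma_L$, and $V<V_{1/2}$ otherwise.*

The next result concerns the limit experiment, in which one observes $(X,Y)=(m+Z_1,r+Z_2)$ with $m\in\mathbf R$ and $r\ge0$ unknown.

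**Theorem 4:** *Suppose that $L(x)=x^2$ and that $\Sigma$ is nonsingular.*

(i) *If $\sigma_{L,U}<\min\{\sigma_L^2,\sigma_U^2\}$, every decision $d(X,Y)$ with maximal regret at most $V_{1/2}$ equals the mid-point $X$ almost everywhere.*

(ii) *Otherwise, $X-g_R(Y)$ has strictly smaller regret than $X$ at every $(m,r)$.*

**Remarks 1:** The proof of Song's Theorem 1 conditions on the interval length and obtains a convolution factor $\mathcal M_q$. It then argues that a weight other than $1/2$ produces unbounded regret as the length grows. However, $\mathcal M_q$ depends on the length and can offset the drift. This is the step that fails.

**2:** Under asymmetric loss with $\alpha>1$ and $s>0$, the plug-in decision $\tilde m$ is never optimal, even if $\beta=0$.

## 4 The Size of the Gain

We now measure the gap between $V$ and $V_{1/2}$. For $\beta\ne0$, define
$$\ell=\max\Big\{3,\log\frac1{|\beta|}\Big\},\qquad \eta=\min\left\{1,\sqrt{\frac{1+(\alpha-1)\ell}{\log\ell}}\right\}.$$

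**Theorem 5:** *Suppose that $L(x)=|x|^\alpha$. There is an absolute constant $C$ such that, for all $\alpha\in[1,2]$ and all $\Sigma$ with $\beta\neq0$,*
$$C^{-1}(\sigma+|\beta|\eta)^\alpha\le\kappa^{-\alpha}V\le\mu_\alpha\sigma^\alpha+C(|\beta|\eta)^\alpha,\tag{2}$$
*and also $V\ge\mu_\alpha(\kappa\sigma)^\alpha$. For $1<\alpha\le2$,*
$$C^{-1}\sqrt{\log\frac3{\alpha-1}}\ \le\ \sup_\Sigma\frac{V_{1/2}}V\ \le\ C\sqrt{\log\frac3{\alpha-1}} .\tag{3}$$
*For $\alpha=1$ the supremum is infinite.*

Under absolute loss with $\beta$ small, the minimax regret has exact order
$$\kappa\left(\sigma+\frac{|\beta|}{\sqrt{\log\log(1/|\beta|)}}\right),$$
whereas the maximal regret of the mid-point has order $\kappa(\sigma+|\beta|)$.

The quantity $\mu_1\kappa\sigma$ is the minimax risk of a decision-maker who knows that $\theta_L=\theta_U$. If $\beta\to0$ with $\beta/\sigma$ fixed, then $V/(\mu_1\kappa\sigma)\to1$. Thus, when the length is estimated far less precisely than the center, not knowing the length costs almost nothing in regret. The mid-point still loses the factor $s/\sigma$. This convergence is very slow, and Examples 1 and 2 are a better guide to the gains available at moderate $\beta$.

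## 5 Conclusion

For power losses with exponent in $[1,2]$, an optimal point decision corrects the plug-in decision by a function of the estimated interval length. Under symmetric loss the correction can be omitted exactly when the loss is quadratic or the two bounds are estimated equally well. Outside the cases in Theorem 3, we characterize the optimal correction by the convex problem (1) but have no closed form for it. The best constants in Theorem 5 also remain open.

## 6 Appendix

### 6.1 Appendix A: Conditions for the Bounds

These are the conditions of Song (2014), in the form of van der Vaart and Wellner (1996, Section 3.11).

**Assumption A1:** $\log(dP_{n,h}/dP_{n,0})=\zeta_n(h)-\langle h,h\rangle/2$. Under $P_{n,0}$, the finite-dimensional distributions of $\zeta_n$ converge to those of a centered Gaussian process $\zeta$ with covariance $\langle\cdot,\cdot\rangle$.

**Assumption A2:** For each $h\in H$, $\sqrt n(\theta_{B,n}(h)-\theta_{B,n}(0))\to(\langle\dot\theta_U^*,h\rangle,\langle\dot\theta_L^*,h\rangle)^\top$, where $\dot\theta_U^*$ and $\dot\theta_L^*$ lie in the closure $\bar H$ of $H$.

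The matrix $\Sigma$ is the Gram matrix of $\dot\theta_U^*$ and $\dot\theta_L^*$.

### 6.2 Appendix B: Mathematical Proofs

We use three classical results.

* **Komlós (1967).** A sequence bounded in $L^1$ of a probability measure has a subsequence whose Cesàro means converge almost everywhere to an integrable function.
* **Two-constants theorem** (Ransford (1995), Chapter 4). Let $F$ be analytic in a Jordan domain and continuous on its closure. Suppose that $|F|\le A$, and that $|F|\le a\le A$ on a boundary arc of harmonic measure $\vartheta$ at $z_0$. Then $|F(z_0)|\le a^\vartheta A^{1-\vartheta}$.
* **Logarithmic integral** (Koosis (1988), Chapter III). Let $F\not\equiv0$ be analytic and of exponential type in the upper half-plane, continuous up to $\mathbf R$, and bounded on $\mathbf R$. Then $\int(1+w^2)^{-1}\log|F(w)|\,dw>-\infty$.

By homogeneity of $L$ we take $\kappa=1$, except in Lemma A2 and the proof of Theorem 2. The letter $C$ denotes a constant that may change from line to line and never depends on $r$. In Lemmas A4 and A5 it is absolute. Concavity of $t^{\alpha/2}$ gives
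$$|x+z|^\alpha+|x-z|^\alpha\le2(x^2+z^2)^{\alpha/2}\le2|x|^\alpha+2|z|^\alpha,\tag{4}$$
and the second inequality is strict if $\alpha<2$ and $xz\ne0$. In particular, $M(0)=V_{1/2}$ under symmetric loss.

With the convention $0^0=1$, define
$$\Psi_{c,r}(x)=L(x+cr)-r^\alpha-\alpha r^{\alpha-1}x/c,\qquad \Psi_r=(p\Psi_{p,r}+q\Psi_{-q,r})/2 .$$
The linear terms cancel in $\Psi_r$. Hence the error $S=Z_1-g(r+\xi)$ satisfies
$$\mathbf E\Psi_r(S)\le M(g).\tag{5}$$
Finally, put $Q_r(x)=|x|(1+r+|x|)^{\alpha-1}$, and note that $Q_r(x+y)\le4Q_r(x)+4Q_r(y)$.

**Lemma A1:** (i) *$0\le\Psi_{c,r}(x)\le C\min\{|x|^\alpha,x^2r^{\alpha-2}\}$, where $C$ is absolute if $p=q$. If $\alpha=2$ and $|x|\le|c|r$, then $\Psi_{c,r}(x)=x^2/c^2$.*

(ii) *If $M(g)<\infty$, then $\mathbf EQ_r(g(r+\xi))\le C(1+r)$ for all $r\ge0$.*

**Proof:** (i) Nonnegativity follows from convexity. For $|x|\le|c|r/2$, Taylor's formula gives the bound $Cx^2r^{\alpha-2}\le C|x|^\alpha$. For larger $|x|$, each term of $\Psi_{c,r}$ is at most $C|x|^\alpha\le Cx^2r^{\alpha-2}$ in absolute value. The last claim follows by expanding the square.

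(ii) If $\alpha=1$, bounded regret gives $\mathbf EQ_r(S)=\mathbf E|S|\le C(1+r)$ directly. Let $\alpha>1$. Then $\Psi_r(0)=\Psi_r'(0)=0$, and $\Psi_r''(x)\ge(r+|x|)^{\alpha-2}/C$ almost everywhere. Thus $\Psi_r(x)\ge x^2(r+|x|)^{\alpha-2}/C$.

For $|x|\ge1$ we have $1+r+|x|\le(2+r)|x|$, and for $|x|\le1$ we have $Q_r(x)\le2+r$. It follows that $Q_r\le C(1+r)(1+\Psi_r)$, so (5) gives $\mathbf EQ_r(S)\le C(1+r)$. In both cases the claim follows because $\mathbf EQ_r(Z_1)\le C(1+r)$. ■

For $g\in\mathcal G$, let $\gamma(g)=\lim_{y\to\infty}yg(y)$ and
$$R_c(g,\infty)=1\{\alpha=2\}\,\{\mathbf EZ_1^2-2c\gamma(g)\}/c^2 .$$

**Lemma A2:** *Suppose that $(Z_{1,n},Z_{2,n})$ converges weakly to $(Z_1,Z_2)$ with uniformly integrable $\alpha$-th powers. Suppose that $0\le r_n\to r\in[0,\infty]$ and $r_n^{\alpha-1}\mathbf EZ_{1,n}\to0$. Let $\hat g_n$ be random elements of $\mathcal G$ with $\|\hat g_n\|\le C$ and $\|\hat g_n-g\|\to_P0$. Then*
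$$\mathbf EL\big(Z_{1,n}-\hat g_n(r_n+Z_{2,n})+cr_n\big)-r_n^\alpha\to R_c(g,r).$$
*Consequently $R_c$ is jointly continuous in $g\in\mathcal G$, $r\in[0,\infty]$ and $\Sigma$, and $M$ is finite and continuous in $(g,\Sigma)$.*

**Proof:** For finite $r$, use weak convergence and uniform integrability. Let $r=\infty$. The variable $r_n\hat g_n(r_n+Z_{2,n})$ tends to $\gamma(g)$ in probability and is bounded in absolute value by $C(1+|Z_{2,n}|)$. Hence $S_n=Z_{1,n}-\hat g_n(r_n+Z_{2,n})$ converges weakly to $Z_1$, and
$$r_n^{\alpha-1}\mathbf ES_n\to-1\{\alpha=2\}\gamma(g).$$
By Lemma A1(i) and uniform integrability, $\mathbf E\Psi_{c,r_n}(S_n)\to1\{\alpha=2\}\mathbf EZ_1^2/c^2$. This proves the convergence. For the continuity statements, apply it to centered normal vectors and use compactness of $[0,\infty]$. ■

Define
$$g_\infty(y)=\frac{s^2(q-p)}{2pq}\cdot\frac y{1+y^2}.$$
Then $R_c(g_\infty,\infty)=1\{\alpha=2\}s^2/(pq)$ for both values of $c$.

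**Lemma A3:** (i) *If $\alpha=2$, then $V\ge s^2/(pq)$.* (ii) *For every $\alpha\in[1,2]$, $V=\inf_{g\in\mathcal G}M(g)$.*

**Proof:** Take any $g$ with $M(g)<\infty$.

(i) Fix $N$. By Lemma A1(i) and convexity, $pq\Psi_r(x)\ge\min\{x^2,N\}$ for all $r$ beyond some $r_N$. Average (5) over $r\in[r_N,r_N+T]$ and substitute $y=r+\xi$. Keep only those $y$ in this interval that are at least $\sqrt T$ from its ends, and integrate over $r$ first. As $T\to\infty$, this gives
$$pq\,M(g)\ge\inf_{a\in\mathbf R}\mathbf E\min\{(Z_1-a)^2,N\}=\mathbf E\min\{Z_1^2,N\}.$$
The equality holds because $Z_1$ is symmetric and unimodal. Now let $N\to\infty$.

(ii) We first replace the right tail of $g$ by $g_\infty$. For $N\ge2$, let $\chi(y)$ equal $1$ for $y\le N$, equal $2-\log y/\log N$ on $[N,N^2]$, and equal $0$ beyond. Put $g^N=\chi g+(1-\chi)g_\infty$.

At a given $r$, compare $g^N$ with the function $\chi(r)g+(1-\chi(r))g_\infty$, whose weights are constant. By (i), $R_c(g_\infty,\infty)\le M(g)$. By convexity, the regret of the comparison function at $r$ is therefore at most $M(g)+o(1)$ as $N\to\infty$, uniformly in $r$. Moreover, $|\chi'(y)|\le1\{y>N\}/(y\log N)$ almost everywhere, so
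$$|\chi(r+\xi)-\chi(r)|\le\frac{C(1+\xi^2)}{(1+r)\log N}\,1\{r\ge1\text{ or }\xi>0\}.$$
Since $|L'(x)|\le C|x|^{\alpha-1}$, the two regrets differ by at most
$$\frac C{(1+r)\log N}\,\mathbf E\Big[(1+\xi^2)1\{r\ge1\text{ or }\xi>0\}\,Q_r\big(1+|Z_1|+|g(r+\xi)|\big)\Big].$$
We have $(1+x^2)\phi(x)\le C\phi(x-\mathrm{sgn}\,x)$. Lemma A1(ii), applied at $r+1$ and, when $r\ge1$, at $r-1$, bounds the expectation by $C(1+r)$. Hence $M(g^N)\le M(g)+o(1)$.

Now fix $N$. The function $f=g^N-g_\infty$ belongs to $L^\alpha(\phi)$ and vanishes beyond $N^2$. Choose a continuous $f_1$ with compact support in $(-\infty,N^2)$ such that $\mathbf E|(f-f_1)(\xi)|^\alpha\le\varepsilon$. Then
$$D_r^\alpha\equiv\mathbf E|(f-f_1)(r+\xi)|^\alpha\le\varepsilon e^{rN^2-r^2/2}.$$
By Hölder's inequality, replacing $g^N$ by $g_\infty+f_1\in\mathcal G$ changes the regret by at most $CD_r(1+r+D_r)^{\alpha-1}$. This tends to zero uniformly in $r$ as $\varepsilon\to0$. ■

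In the next two lemmas, $p=q=1$, $\sigma=0$ and $\beta>0$. We write $K=(\alpha-1)\ell$.

**Lemma A4:** *If $M(\beta g)\le(\beta\varepsilon)^\alpha$ for some $\varepsilon\in(0,1]$, then $\varepsilon\ge\eta/C$.*

**Proof:** *Step 1: the bias function.* The regret bound implies
$$\mathbf E|\xi-g(\xi)|\le\varepsilon,\qquad \mathbf E|g(r+\xi)|\le2+2r/\beta\le2+2re^\ell .$$
Hence $B(z)=\int g(y)\phi(y-z)\,dy$ is analytic for $\mathrm{Re}\,z>0$ and continuous for $\mathrm{Re}\,z\ge0$, and
$$|B(r+it)|\le(2+2re^\ell)e^{t^2/2},\qquad |B(it)-it|\le\varepsilon e^{t^2/2}.\tag{6}$$
Jensen's inequality gives $(r+\beta|B(r)|)^\alpha-r^\alpha\le(\beta\varepsilon)^\alpha$. The left side is at least $(\beta|B(r)|)^\alpha$ and at least $r^{\alpha-1}\beta|B(r)|$. Therefore
$$|B(r)|\le\varepsilon\min\{1,(\beta/r)^{\alpha-1}\},\qquad r>0.\tag{7}$$

*Step 2: a bound near the origin.* Let $\delta=a\eta^2$, where $a\in(0,1]$ is chosen below. Consider
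$$G(w)=\frac{B(\sqrt w)}{\varepsilon+\sqrt w}$$
on the half-disc $\{|w|\le\ell,\ \mathrm{Im}\,w\ge0\}$. By (6) and (7), $|G|\le2e^{|w|/2}$ on the diameter and $|G|\le4e^{3\ell/2}$ on the arc.

On $[\delta,2\delta]$ we also have $|G|\le C_ae^{-K/2}$, where $C_a$ depends only on $a$. If $\ell=3$, this holds because $K\le3$. Otherwise $\beta=e^{-\ell}\le\delta/a$, and it follows from (7).

Let $\omega_1$ and $\omega_2$ be the Poisson integrals in the upper half-plane of $|t|1\{|t|\le2\ell\}$ and $1\{\delta\le t\le2\delta\}$. By scaling, $\omega_1\ge\ell/C$ on the arc. Since $K\le\ell$ and $\omega_2\le1$, there is an absolute $C_1\ge1$ such that
$$\log|G|\le C_a+C_1\omega_1-K\omega_2/2$$
on the boundary of the half-disc, except possibly at $\delta$ and $2\delta$. The left side minus the right side is subharmonic and bounded above, so the inequality holds inside as well.

For $|w|\le\delta$ with $y=\mathrm{Im}\,w$, the Poisson kernel $y/(\pi|w-t|^2)$ gives
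$$\omega_1(w)\le2\delta+3y\log(\ell/\delta),\qquad \omega_2(w)\ge y/(30\delta).$$
Also $\delta\log(\ell/\delta)\le a(1+K)+1$. With $a=1/(180C_1)$ the terms in $K$ cancel, and we obtain $|G(w)|\le C$ for $|w|\le\delta$.

*Step 3: comparison of the two axes.* By Step 2, both $B(z)$ and $B(z)-z$ are bounded by $C(\varepsilon+\sqrt\delta)$ on the quarter-disc $\{|z|\le\sqrt\delta,\ 0\le\arg z\le\pi/2\}$. The first is bounded by $\varepsilon$ on the horizontal side, and the second by $2\varepsilon$ on the vertical side. At $z_0=\frac12\sqrt\delta\,e^{i\pi/4}$ these sides have the same harmonic measure $\vartheta>0$, which is an absolute constant. The two-constants theorem gives
$$\sqrt\delta/2\le|B(z_0)|+|B(z_0)-z_0|\le C\varepsilon^\vartheta(\varepsilon+\sqrt\delta)^{1-\vartheta}.$$
Hence $\varepsilon\ge\sqrt\delta/C$. ■

**Lemma A5:** *There is a function $g$ with $M(\beta g)\le C(\beta\eta)^\alpha$.*

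**Proof:** Put
$$k=\lceil K\rceil+2,\qquad \tau=\frac{\log\ell}{8\pi},\qquad \delta=\frac{2k}\tau .$$
If $\delta>1$, then $\eta\ge1/C$ and $g=0$ suffices. Assume that $\delta\le1$. Then
$$\beta=e^{-\ell},\qquad K\le\log\ell,\qquad \alpha-1\le\frac{\log\ell}\ell\le\frac12,\qquad \frac1{\log\ell}\le\delta\le C\eta^2.\tag{8}$$
We construct a bounded $g$ that is close to the identity in $L^1(\phi)$ and has small mean at every $r\ge0$.

*Step 1: a band-limited kernel.* Let $\mathcal J$ be the probability density proportional to $(\sin x/x)^{2k}$. Its normalizing constant is at most $C\sqrt k$, so $\mathcal J(x)\le Ce^{-k}x^{-4}$ for $|x|\ge2$. Its Fourier transform vanishes outside $[-2k,2k]$. Define
$$\psi(x)=\frac1\delta\int_{x/\delta+2}^{x/\delta+3}\mathcal J(t)\,dt,\qquad A(w)=\int_w^\infty e^{(w-x)/2}\psi(x)\,dx .$$
Then $\psi$ is a probability density, and
$$\psi(x)\le C\delta^{-1}(1+|x|/\delta)^{-4}e^{-K1\{x\ge0\}}.$$
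The function $A$ is the convolution of $\psi$ with $e^{w/2}1\{w<0\}$. By Fourier inversion, $A(w)=\int_{-\tau}^\tau e^{-iuw}\hat A(u)\,du$ with $|\hat A|\le1$.

Let $D(w)=e^{w/2}-A(w)$, so that $D'=D/2+\psi$. For $w\le0$ and $x\ge w$ we have $|e^{w/2}-e^{(w-x)/2}|\le|x|/2$. The bound on $\psi$ now gives
$$\begin{aligned}|A(w)|&\le Ce^{-K}(1+w/\delta)^{-3}&&(w\ge0),\\ |D(w)|&\le C(1+|w|/\delta)^{-3}+C\delta&&(w\le0).\end{aligned}\tag{9}$$

*Step 2: a solution without the boundedness requirement.* For complex $\lambda$ with $\mathrm{Re}\,\lambda<1$, let
$$f_\lambda(y)=(1-\lambda)^{-3/2}\,y\exp\Big(-\frac{\lambda y^2}{2(1-\lambda)}\Big).$$
A Gaussian integral gives $\int f_\lambda(y)\phi(y-z)\,dy=ze^{-\lambda z^2/2}$ for all complex $z$. Put $g^0=\int_{-\tau}^\tau f_{1/2+iu}\hat A(u)\,du$. Whenever $z^2$ is real,
$$\int g^0(y)\phi(y-z)\,dy=ze^{-z^2/4}A(z^2/2).$$
Taking $z=r\ge0$ and using (9), we get
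$$(1+r)|\mathbf Eg^0(r+\xi)|\le Ce^{-K}\sqrt\delta.\tag{10}$$

Taking $z=it$ shows that $(y-g^0(y))\phi(y)$ has Fourier transform $F(t)=ite^{-t^2/4}D(-t^2/2)$. By (9) and the formula for $D'$,
$$\begin{aligned}|F(t)|&\le C|t|(1+t^2/\delta)^{-3}+C\delta|t|e^{-t^2/4},\\ |F'(t)|&\le C(1+t^2/\delta)^{-3}+C\delta(1+t^2)e^{-t^2/4}.\end{aligned}$$
Thus $\|F\|_2\le C\delta^{3/4}$ and $\|F'\|_2\le C\delta^{1/4}$. The Cauchy–Schwarz inequality with weight $1+\delta y^2$ and Plancherel's theorem yield
$$\mathbf E|\xi-g^0(\xi)|\le C\delta^{-1/4}\big(\|F\|_2^2+\delta\|F'\|_2^2\big)^{1/2}\le C\sqrt\delta.\tag{11}$$

*Step 3: a bounded approximation.* The map
$$\lambda(\omega)=\frac12+\frac i{2\pi}\log\frac{1+\omega}{1-\omega}$$
sends the unit disc onto the strip $|\mathrm{Re}\,\lambda-1/2|<1/4$, and $\lambda(\tanh\pi u)=1/2+iu$. Expand $f_{\lambda(\omega)}(y)=\sum_{j\ge0}a_j(y)\omega^j$. We bound the coefficients in two norms.

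First let $\|f\|_\circ=\mathbf E|f(\xi)|+\sup_{r\ge0}(1+r)|\mathbf Ef(r+\xi)|$. In the strip,
$$\mathbf E|f_\lambda(\xi)|=\sqrt{2/\pi}\,\frac{|1-\lambda|^{1/2}}{\mathrm{Re}(1-\lambda)},\qquad |\mathbf Ef_\lambda(r+\xi)|\le re^{-r^2/8}.$$
Hence $\|f_{\lambda(\omega)}\|_\circ\le C/(1-|\omega|)$. Cauchy's formula on the circle $|\omega|=1-1/(j+2)$ gives $\|a_j\|_\circ\le C(j+1)$.

Second, on $|\omega|=1/2$ we have $|\lambda-1/2|\le(\log3)/(2\pi)<1/4$. On this circle
$$\mathrm{Re}\,\frac\lambda{1-\lambda}=\frac{1/4-|\lambda-1/2|^2}{|1-\lambda|^2}\ge\frac13,$$
so $|f_\lambda|\le C$. Therefore $\sup_y|a_j(y)|\le C2^j$.

Now
$$g^0=\sum_{j\ge0}a_j\int_{-\tau}^\tau(\tanh\pi u)^j\hat A(u)\,du .$$
Expectations may be taken term by term, because $\mathbf E|f_\lambda(r+\xi)|$ is locally bounded in $\lambda$ for each $r$. Let $g^1$ be the sum over $j\le\sqrt\ell$. Since $\tanh\pi\tau\le1-e^{-2\pi\tau}=1-\ell^{-1/4}$, (8) gives
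$$\|g^1-g^0\|_\circ\le C\tau\sum_{j>\sqrt\ell}(j+1)e^{-j\ell^{-1/4}}\le C\ell^{-2}\le Ce^{-K}\sqrt\delta .$$
Hence $g=\mathrm{Re}\,g^1$ satisfies (10) and (11) in place of $g^0$. Moreover $|g|\le\Gamma\equiv Ce^{\sqrt\ell}$, where we take $C\ge1$.

*Step 4: the regret.* Let $S_0=\xi-g(r+\xi)$. By Lemma A1(i),
$$R_c(\beta g,r)\le\alpha r^{\alpha-1}\beta|\mathbf ES_0|+C\,\mathbf E\min\{\beta^\alpha|S_0|^\alpha,\ \beta^2S_0^2r^{\alpha-2}\}.$$
Since $e^{-K}=\beta^{\alpha-1}$, (10) bounds the first term by $C\beta^\alpha\sqrt\delta$. For $r\ge\sqrt\beta$, the second term is at most $C\beta^\alpha\Gamma^2e^{-\ell/4}\le C\beta^\alpha\sqrt\delta$.

For $r<\sqrt\beta$, comparing the densities $\phi(y-r)$ and $\phi(y)$ gives
$$\mathbf E|S_0|\le\mathbf E|\xi-g(\xi)|+C\Gamma r\le C\sqrt\delta .$$
Also $|S_0|^\alpha\le(2\Gamma)^{\alpha-1}|S_0|+4\xi^21\{|\xi|>\Gamma\}$, and $(2\Gamma)^{\alpha-1}\le C$ by (8). Hence $\mathbf E|S_0|^\alpha\le C\sqrt\delta$.

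We have shown that $M(\beta g)\le C\beta^\alpha\eta$. Finally, $\eta^{1-\alpha}\le C$ by (8). ■

**Proof of Theorem 1:** Let $A$ be the left side of the asserted inequality, and assume that it is finite. For $h\in H$, write $r(h)=\lim r_n(h)$ and $\dot m(h)=\lim\sqrt n(m_n(h)-m_n(0))$, and extend both continuously to $\bar H$. By Assumptions 1 and A2, there are orthonormal $e_1,e_2\in\bar H$ with
$$r(h)=r_0+\langle h,e_1\rangle,\qquad \dot m(h)=\langle h,\beta e_1+\sigma e_2\rangle .$$
If $\sigma=0$, omit $e_2$.

*Step 1: passage to the limit.* Choose a countable set $D\subset H_+$ that is dense in $\bar H_+=\{h\in\bar H:r(h)\ge0\}$. A diagonal argument gives a subsequence along which $\limsup\mathcal R_{n,h}(\hat d_n)\le A$ for every $h\in D$. Along it, $T_n=\sqrt n(\hat d_n-m_n(0))$ is tight under $P_{n,h}$ for $h\in D$. By contiguity it is tight under $P_{n,0}$.

Along a further subsequence, $(T_n,(\zeta_n(h))_{h\in D})$ converges weakly under $P_{n,0}$ to some $(T,(\zeta(h))_{h\in D})$. Extend $\zeta$ to a linear isometry from $\bar H$ into $L^2$. Changing measure and using the portmanteau theorem, we obtain
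$$\mathbf E\Big[e^{\zeta(h)-\langle h,h\rangle/2}L\big(T-\dot m(h)+c\,r(h)\big)\Big]\le A+r(h)^\alpha$$
for $h\in D$ and both values of $c$. Fatou's lemma extends this to all of $\bar H_+$. Taking $h=0$ shows that $T$ is integrable.

*Step 2: reduction to two statistics.* Put $Y=r_0+\zeta(e_1)$, $U=\zeta(e_2)$ and
$$G(U,Y)=\sigma U+\beta(Y-r_0)-\mathbf E[T\mid U,Y].$$
For $h=(r-r_0)e_1+te_2$, the likelihood ratio is a function of $(U,Y)$. The conditional Jensen inequality gives
$$\mathbf EL\big(Z_1-G(t+W,r+\xi)+cr\big)\le A+r^\alpha,\qquad t\in\mathbf R,\ r\ge0.\tag{12}$$
If $\sigma=0$, there is no $U$, and (12) already says that $A\ge V$.

*Step 3: removal of $U$.* Let $G_k(u,y)=(2k)^{-1}\int_{-k}^kG(t+u,y)\,dt$. By convexity, $G_k$ satisfies (12). The case $r=0$ of (12) gives $\sup_t\mathbf E|G(t+W,\xi)|<\infty$, so the functions $G_k(0,\cdot)$ are bounded in $L^1(\phi)$. Since $P\{W>|u|\}\le C\phi(u)$,
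$$\mathbf E|G_k(W,\xi)-G_k(0,\xi)|\le\frac Ck\big\{\mathbf E|G(k+W,\xi)|+\mathbf E|G(-k+W,\xi)|\big\}\to0 .$$
By Komlós' theorem, the Cesàro means of a subsequence of $G_k(0,\cdot)$ converge almost everywhere to some $g$. The corresponding means of $G_k(u,y)$ satisfy (12). Along a further subsequence they converge to $g(y)$ for almost every $(u,y)$. Fatou's lemma gives $M(g)\le A$, so $A\ge V$.

*Step 4: existence and uniqueness.* A minimizing sequence in (1) is bounded in $L^1(\phi)$, by the case $r=0$. Komlós' theorem, convexity and Fatou's lemma then give a minimizer.

Under the conditions for uniqueness, $x\mapsto\mathbf EL(\sigma W+x)$ is strictly convex. Suppose that two minimizers differ on a set of positive measure. Their average $g$ has $0\le\max_cR_c(g,r)<V$ for every finite $r$. By dominated convergence, this regret is continuous in $r$, so it is bounded away from $V$ on compact sets. Since $\alpha<2$, $R_c(0,r)$ is bounded and tends to zero as $r\to\infty$. Convexity now gives $M((1-t)g)<V$ for small $t>0$, a contradiction. ■

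**Proof of Theorem 2:** Fix $J$, and put $\bar g=\sum_{j\le J}\pi_j(\Sigma)g_j$. The weights are continuous by Lemma A2. Every sequence $h_n\in H_n$, and every subsequence of it, has a further subsequence along which $r_n(h_n)$ converges in $[0,\infty]$. Lemma A2 therefore gives
$$\limsup_{n\to\infty}\sup_{h\in H_n}\mathcal R_{n,h}(\tilde d_J)\le M(\bar g)\le\sum_{j\le J}\pi_j(\Sigma)M(g_j)\le\min_{j\le J}M(g_j)+\frac{\log J}J .$$
The second inequality is convexity. The third holds because the entropy of the weights is at most $\log J$. The right side tends to $V$ by Lemmas A2 and A3(ii). A diagonal argument gives the statement about $J_n$. ■

**Proof of Theorem 3:** For $g(y)=\gamma+\gamma'y$, Lemma A1(i) gives
$$R_c(g,r)\ge-\alpha r^{\alpha-1}(\gamma+\gamma'r)/c .$$
Since $c$ takes both signs, $M(g)<\infty$ forces $\gamma'=0$, and also $\gamma=0$ if $\alpha>1$.

We use the following observation. Suppose that the regrets of $g$ and $g'$ are continuous on $[0,\infty]$, and that $R_c(g',r)<M(g)$ wherever $R_c(g,r)=M(g)$. By compactness and convexity, $M((1-t)g+tg')<M(g)$ for small $t>0$, so $g$ is not optimal. The continuity holds for members of $\mathcal G$. When $\alpha=1$, the proof of Lemma A2 also gives it for $\gamma+f$ with $f\in\mathcal G$, the limit at infinity being $-\gamma/c$.

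*Case 1: $p=q$ and $\alpha=2$.* Here $R_c(0,r)\equiv s^2$, so $g=0$ is optimal by Lemma A3(i).

*Case 2: $\alpha=1$, or $p=q$ and $\alpha<2$.* For $\alpha=1$,
$$R_p(\gamma,r)=-\frac\gamma p+\frac2{pq}\mathbf E(Z_1-\gamma+pr)_-,\qquad R_{-q}(\gamma,r)=\frac\gamma q+\frac2{pq}\mathbf E(Z_1-\gamma-qr)_+ ,$$
and both are strictly decreasing in $r$. For $\alpha>1$ we have $\gamma=0$ and use (4). In either case, the regret of $\gamma$ is maximized over $[0,\infty]$ only at $r=0$, where it equals $\mathbf EL(Z_1-\gamma)$.

If $\beta=0$, conditioning on $\xi$ gives $R_c(g,0)\ge\min_\gamma\mathbf EL(Z_1-\gamma)$ for every $g$. The minimizing constant, which is zero when $p=q$, is therefore optimal.

If $\beta\ne0$, then $\mathbf EL'(\sigma W+\beta y-\gamma)>0$ when $\beta y$ is large. A small nonnegative continuous $f\not\equiv0$ with compact support in that region has $R_c(\gamma+f,0)<R_c(\gamma,0)$. By the observation, $\gamma$ is not optimal.

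*Case 3: $p\ne q$ and $\alpha>1$.* We must show that $g=0$ is not optimal. By reflection, assume that $p<q$. We have $R_c(0,r)=\nu(cr)$, where $\nu(x)=\mathbf EL(x+Z_1)-L(x)$.

If $\alpha=2$, then $L''\le2/p^2$, with strict inequality on the negative axis. So $\nu(x)<s^2/p^2$ for all $x$, and the regret is maximized only at $(c,r)=(p,\infty)$. At that point $g_\infty$ has the smaller regret $s^2/(pq)$, and the observation applies.

If $\alpha<2$, let $o(x)=\mathrm{sgn}(x)|x|^\alpha$. For $x,z>0$ we have $o(x+z)+o(x-z)>2o(x)$, as one sees by differentiating in $z$. Hence
$$\nu(x)-\nu(-x)=(p^{-\alpha}-q^{-\alpha})\{\mathbf Eo(x+Z_1)-o(x)\}>0,\qquad x>0.$$
Also $\nu(0)>0$, and $\nu$ vanishes at infinity. The maximizers therefore form a compact set on which $0\le cr<\infty$.

Since $\mathbf EL'(Z_1)>0$, the map $x\mapsto\mathbf EL(x+Z_1)$ is strictly increasing on $[-\gamma,\infty)$ for some $\gamma>0$. The constant $\gamma$ thus has smaller regret at every maximizer. The same is true of a continuous, compactly supported $g'$ with $0\le g'\le\gamma$ that equals $\gamma$ on $[-N,N]$, once $N$ is large. The observation applies again. ■

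**Proof of Theorem 4:** The condition in (i) is equivalent to $|\beta|<1$. By reflection, assume that $\beta\ge0$.

(i) Put $U=(X-\beta Y)/\sigma$ and $t=(m-\beta r)/\sigma$. Then $U\sim N(t,1)$ is independent of $Y$. Regard $d$ as a function of $(U,Y)$, and let $b(t,r)=\mathbf Ed-m$. The hypothesis is
$$\mathrm{Var}(d)+b^2+2r|b|\le s^2,$$
so $|b|\le s$. For $r>0$, the information inequality gives $\mathrm{Var}(d)\ge(\sigma+\partial_tb)^2+(\beta+\partial_rb)^2$. Hence
$$\sigma\partial_tb+\beta\partial_rb\le-b^2/2-r|b|.\tag{13}$$
If $\beta=0$, a solution of (13) that is bounded over $t\in\mathbf R$ must vanish.

Let $0<\beta<1$, and put $B(x)=b(t+\sigma x,\beta x)$ for $x>0$. Then $B'\le-B^2/2-\beta x|B|$. A negative value of $B$ would make it unbounded, so $0\le B(x)\le se^{-\beta x^2/2}$. Since $t$ is arbitrary,
$$|b(t,r)|\le se^{-r^2/(2\beta)} .$$
Fix $t$, and define the entire function
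$$F(z)=\mathbf E\big[\{d(t+W,\xi)-\sigma t-\beta\xi\}e^{z\xi}\big].$$
The Cauchy–Schwarz inequality gives $|F(z)|\le Ce^{(\mathrm{Re}\,z)^2}$, and $F(r)=e^{r^2/2}b(t,r)$ for $r\ge0$. Thus $F(\sqrt w)$ is of exponential type in the upper half-plane and bounded on the real line. For $w>0$ its modulus is at most $se^{-(1/\beta-1)w/2}$. Its logarithmic integral diverges, so $F\equiv0$.

In both cases $d$ is unbiased for $r>0$. Completeness of the normal family gives $d=X$ almost everywhere.

(ii) Let $\beta\ge1$. The errors of the two decisions are $\sigma W+\beta\xi$ and $\sigma W+\beta\max\{\xi,-r\}$. They differ only when $\xi<-r$, and then $\beta\xi\pm r<-\beta r\pm r\le0$. Conditioning on $\xi$ shows that the second decision has strictly smaller risk at both endpoints. ■

**Proof of Theorem 5:** Write $V(\beta,\sigma)$ for the value when $\kappa=1$. It is even in $\beta$. Conditioning on $\xi$ gives
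$$\max\{\mu_\alpha\sigma^\alpha,\ V(\beta,0)\}\le V(\beta,\sigma)\le\mu_\alpha\sigma^\alpha+V(\beta,0).$$
The first lower bound comes from $r=0$, the second from Jensen's inequality, and the upper bound from (4). Since $2/\pi\le\mu_\alpha\le1$, Lemmas A4 and A5 give (2).

By (2), the supremum of $V_{1/2}/V$ over $\sigma$ lies within absolute factors of $\eta^{-\alpha}$. If $\alpha=1$, this is unbounded as $\beta\to0$.

Let $\alpha>1$, and put $\Lambda=\log\{3/(\alpha-1)\}>1$ and $K=(\alpha-1)\ell$. Then
$$\log\ell=\Lambda+\log(K/3)\le\Lambda(1+K),$$
so $\eta^2\ge1/\Lambda$ for every $\beta\neq0$. The choice $\ell=3/(\alpha-1)$ gives $\eta^2\le4/\Lambda$. Since $\Lambda^{\alpha-1}$ is bounded above and below by absolute constants, (3) follows. ■
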